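# How Many Boolean Attributes Does It Take to Explain Preferences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean attribute model (BAM) explains rankings by letting every voter count the desired attributes of each alternative. Anzinger, Chen, Hatschka, Sorge, and Temper (2025) showed that finding a smallest BAM is NP-hard. We show that its size is nevertheless governed by a semidefinite program. For $n$ voters, $m$ alternatives, and preference orders of length at most $\ell$, a randomized polynomial-time algorithm explains every comparison with $4\,\mathrm{opt}+O(\ell\log(n+m))$ attributes. This is an $O(\log(n+m))$-approximation, and for complete preferences the ratio is $O(\log m)$.

Under the subexponential learning-with-errors assumption, the ratio $o(\log m/\log\log m)$ is impossible, even for complete preferences with $n=m$. We also determine, unconditionally, how many attributes $m$ alternatives can require: $(\sqrt{2\pi/3}+o(1))\,m^{3/2}$.

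## 1 Introduction

Can we recover a short list of yes/no criteria from the rankings that they produce? Suppose that tenants rank apartments by counting desired features, such as a balcony or an elevator. We observe the rankings, but neither the features nor who desires them. A *Boolean attribute model* (BAM) reconstructs both, and the least number $\mathrm{opt}$ of attributes in such a model measures how structured the rankings are.

Anzinger et al. (2025) began the study of computing these models, in part so that one can test whether observed preferences have small ones. They proved NP-hardness for three attributes and gave exact algorithms for two attributes, for two voters, and for few alternatives. For general profiles with $n$ voters, $m$ alternatives, and longest preference order of length $\ell$, they showed
$$\ell-1\le \mathrm{opt}\le (m-1)\min(n,m).\tag{1}$$
This leaves two basic questions. Can a nearly smallest model be found efficiently? And how many attributes do unstructured preferences need, so that we know which models deserve to be called small?

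**Our contribution.** We answer both questions; see Table 1.

First, we relate $\mathrm{opt}$ to the *margin* $\mu$ of the profile, which is the value of a semidefinite program. Theorem 1 shows that
$$2/\mu\;\le\;\mathrm{opt}\;\le\;8/\mu+O(\ell\log(n+m)),$$
and constructs a model meeting the upper bound in randomized polynomial time. The approximation ratio is always logarithmic. It is $4+o(1)$ when $\mathrm{opt}$ grows faster than $\ell\log(n+m)$.

Second, we show that the ratio is optimal up to a $\log\log m$ factor, assuming subexponential hardness of learning with errors (LWE). This holds even if all preferences are complete (Theorem 2).

Third, the worst case is $\Theta(m\sqrt{\min(n,m)})$ attributes (Theorem 3). When $m$ and $n/m$ tend to infinity, we obtain the leading constant, and uniformly random profiles attain it.

| | Arbitrary preferences | Complete preferences |
|---|---|---|
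| Achievable ratio (randomized) | $O(\log(n+m))$ [T1] | $O(\log m)$ [T1] |
| No constant ratio | if P $\ne$ NP [P1] | under polynomial LWE [T2] |
| No ratio $o(\log m/\log\log m)$ | under subexponential LWE [T2] | under subexponential LWE [T2] |
| Largest $\mathrm{opt}$, $n$ unrestricted | $\sim\sqrt{2\pi/3}\,m^{3/2}$ [T3] | $\sim\sqrt{2\pi/3}\,m^{3/2}$ [T3] |

*Table 1: Summary of results. T stands for Theorem and P for Proposition.*

All three theorems use a *correction lemma* (Lemma 5). It provides one small pool of attributes from which every voter can cancel their own rounding error exactly.

**Related work.** The closest rounding result is that of Neyshabur, Makarychev, and Srebro (2014). They use Krivine's (1977) proof of Grothendieck's inequality to describe the convex hull of asymmetric binary embeddings. Sampling from this hull gives codes whose length is quadratic in $1/\mu$. The same quadratic dependence appears in the Hamming embeddings of Bhattacharjee and Dasgupta (2019) and the real embeddings of Bangachev et al. (2026). For BAMs, sampling gives $O(\mu^{-2}\log(n+m))$ attributes. Complete profiles have $\mu\le 2/(m-1)$, so for them this does not improve on (1). Our bound is linear in $1/\mu$.

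The correction lemma combines three known ideas in a recursion: Kashin's (1977) representations, used for quantization by Lyubarskii and Vershynin (2010); rounding at a vertex of a polytope (Beck and Fiala 1981); and superimposed codes (Kautz and Singleton 1964). Our sampling step follows the empirical approach to approximating zonoids (Bourgain, Lindenstrauss, and Milman 1989).

Deriving hardness of minimization from pseudorandomness is familiar from circuit minimization (Kabanets and Cai 2000). Absorbing LWE noise by rounding goes back to Banerjee, Peikert, and Rosen (2012). For Euclidean preferences, the worst-case dimension was studied by Bogomolnaia and Laslier (2007).

## 2 Preliminaries

Two standard lemmas, marked (⋆), are proved in the appendix. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $[t]=\{1,\dots,t\}$. Floors act coordinatewise. *Ternary* means having entries in $\{-1,0,1\}$.

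**Preference profiles and BAMs.** A profile has a set $\mathcal C$ of $m$ alternatives and a set $\mathcal V$ of $n$ voters. Voter $v$ has a strict linear order $\succ_v$ on a set $L_v\subseteq\mathcal C$. The profile is *complete* if $L_v=\mathcal C$ for all $v$.

A *$k$-BAM* consists of vectors $\mathsf{has}(c),\mathsf{cares}(v)\in\{0,1\}^k$. It defines $\mathrm{score}_v(c)=\langle\mathsf{cares}(v),\mathsf{has}(c)\rangle$, and it *explains* the profile if $a\succ_v b$ always implies $\mathrm{score}_v(a)>\mathrm{score}_v(b)$. The least such $k$ is $\mathrm{opt}$.

We assume that $\ell=\max_v|L_v|\ge2$ and that every alternative is ranked by someone. Let $N$ be the number of distinct sets $L_v$, and put
$$\lambda=\lceil\ln(16\ell N)\rceil .$$
Since $m\le \ell N$, we have $\ln(2m)\le\lambda$. Moreover $\lambda=O(\log(n+m))$, and $\lambda=O(\log m)$ for complete profiles.

The *margin* $\mu$ is the largest number for which there are vectors $x_v,y_c$ of norm at most one with
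$$\langle x_v,y_a-y_b\rangle\ge\mu\qquad\text{whenever }a\succ_v b .$$
This is a semidefinite program in the Gram matrix. By adding private coordinates, we may take all vectors to be unit vectors.

**Fundamental properties.** The margin gives a lower bound on the number of attributes.

**Lemma 1.** *Every profile satisfies $\mathrm{opt}\ge2/\mu$.*

*Proof.* Given a $k$-BAM, the vectors $x_v=\mathsf{cares}(v)/\sqrt k$ and $y_c=(2\,\mathsf{has}(c)-\mathbf 1)/\sqrt k$ have margin at least $2/k$. ∎

A *signed attribute* is a pair of ternary vectors $X$ on $\mathcal V$ and $Y$ on $\mathcal C$. It adds $X(v)Y(c)$ to $\mathrm{score}_v(c)$.

**Lemma 2.** *A signed attribute can be replaced by four Boolean attributes without changing any voter's score differences.*

*Proof.* Voters with $X(v)=1$ care about two attributes, possessed by the alternatives with $Y(c)\ge0$ and with $Y(c)=1$, respectively. Voters with $X(v)=-1$ care about two others, given by $Y(c)\le0$ and by $Y(c)=-1$. The total contribution is $X(v)Y(c)+|X(v)|$. ∎

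We use symmetrization and contraction in the following form (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9). Let $Y_1,\dots,Y_K$ be independent copies of a bounded random vector $Y$. Let $U$ be a bounded set, $\varphi$ a 1-Lipschitz function, and $\varepsilon_j$ independent uniform signs. For either choice of the sign $\pm$,
$$\mathbb E\sup_{u\in U}\ \pm\sum_{j=1}^K\big(\varphi(\langle u,Y_j\rangle)-\mathbb E\varphi(\langle u,Y\rangle)\big)\le 2\,\mathbb E\sup_{u\in U}\Big\langle u,\sum_{j=1}^K\varepsilon_jY_j\Big\rangle.\tag{2}$$

**Lemma 3 (⋆).** *Given $G\in\{\pm1\}^{b\times t}$ and $a\in\mathbb Q^t$, one can find in polynomial time a vector $z$ with $z_j\in\{\lfloor a_j\rfloor,\lceil a_j\rceil\}$ for all $j$ and $\|Ga-Gz\|\le b/2$.*

**Lemma 4 (⋆).** *Let $G$ be uniform in $\{\pm1\}^{b\times t}$ with $t\ge1024b$. With probability at least $1-e^{-t/128}$, every $r$ with $\|r\|\le t/8$ equals $Ga$ for some $a\in[-1,1]^t$.*

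Together, these lemmas use $O(b)$ columns to reduce an error of norm $b$ on $b$ coordinates to norm $b/2$. Each half of the coordinates then poses the same problem at half the size. This is the idea of the next proof.

**Lemma 5 (Correction).** *Consider $N$ subsets of a ground set $\Omega$, each of size at most $\ell$. Let $R\ge0$ and $\lambda=\lceil\ln(16\ell N)\rceil$. One can sample a ternary matrix $G$ with row set $\Omega$ and $O(R+\ell\lambda)$ columns such that the following holds with probability at least $3/4$. For each given set $L$ and each $r\in\mathbb Z^L$ with $\|r\|\le R$, one can find a ternary $z$ with $(Gz)|_L=r$. Both steps take time polynomial in $|\Omega|,N,\ell,R$.*

*Proof.* The columns form three groups. We choose their coefficients in order and call the part of $r$ not yet represented the *residual*. It is always an integer vector.

**Dense columns.** Take $\max(\lceil8R\rceil,1024\ell,128\lambda)$ uniform sign columns. For a fixed $L$, Lemma 4 applies to their restriction to $L$, except with probability $e^{-\lambda}$. Linear programming and Lemma 3 then leave a residual of norm at most $\ell/2$.

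**Halving columns.** Let $h\ge0$ be least with $\ell/2^h<3\lambda$, and put $b_i=2\ell/2^i$. Note that $2^h\le\ell$. Give each element of $\Omega$ an independent uniform string of $h$ bits. The first $i$ bits partition $\Omega$ into $2^i$ *cells of level $i$*.

For each cell $Q$ of level $i<h$, take $\lceil1024b_i\rceil$ columns with uniform signs on $Q$ and zeros elsewhere. Each level has at most $2049\ell$ columns, so this group has $O(\ell\lambda)$ columns.

Fix $L$ and such a cell $Q$. By Chernoff's bound,
$$\Pr[\,|L\cap Q|>b_i\,]\le \exp(-\ell/(3\cdot2^i))\le e^{-\lambda}.$$
Given that $|L\cap Q|\le b_i$, Lemma 4 fails for the columns of $Q$, restricted to $L\cap Q$, with probability at most $e^{-8b_i}\le e^{-\lambda}$.

Suppose that none of these failures occurs. We maintain that, before level $i$ is processed, the residual has norm at most $b_i$ on every cell of level $i$. This holds for $i=0$. Within each cell, Lemmas 4 and 3 reduce the norm to at most $b_i/2=b_{i+1}$, and this bound passes to both subcells. At the end, every entry has absolute value at most $b_h<6\lambda$.

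**Sparse columns.** Take $36\ell\lambda$ columns whose entries are independently $1$ with probability $1/\ell$ and $0$ otherwise. For $c\in L$, a column restricts on $L$ to the unit vector $e_c$ with probability at least $1/(e\ell)$. The expected number of such columns is thus at least $12\lambda$. By Chernoff's bound there are at least $6\lambda$ of them, except with probability $e^{-\lambda}$. They cancel the residual at $c$ without changing it elsewhere on $L$.

Fewer than $\ell$ cells receive columns, and there are at most $\ell N$ pairs $(L,c)$. The total failure probability is therefore at most $4\ell Ne^{-\lambda}\le1/4$. None of the failure events depends on $r$. ∎

## 3 Approximating BAM

We first note that constant ratios are NP-hard to achieve and then give the algorithm.

**General complexity.** We reuse the edge voters from the coloring reduction of Anzinger et al. (2025).

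**Proposition 1.** *Approximating $\mathrm{opt}$ within any constant factor is NP-hard, even for $\ell=2$.*

*Proof.* Take a graph without isolated vertices and with chromatic number $\chi$. Its vertices are the alternatives, and each edge $\{a,b\}$ gives two voters, $a\succ b$ and $b\succ a$. Adjacent vertices need different attribute sets, so $\mathrm{opt}\ge\log_2\chi$.

Conversely, give each vertex the binary code of its color followed by the complement of that code. Let each voter care about the attributes of their top alternative. This shows $\mathrm{opt}\le2\lceil\log_2\chi\rceil$. The claim follows because, for all large $K$, it is NP-hard to distinguish $\chi\le K$ from $\chi\ge2^{\Omega(K^{1/3})}$ (Huang 2013). ∎

**Tractability results.** The next lemma turns a fractional model into an exact one. The vector $Y$ represents a random attribute, and $\xi_v$ is the extent to which voter $v$ cares about it.

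**Lemma 6.** *Let $Y$ be a random vector in $\{\pm1\}^{\mathcal C}$, let $K$ be a positive integer, and let $\rho\ge0$. Suppose that each voter $v$ has a random variable $\xi_v\in[0,1]$, jointly distributed with $Y$, and a vector $s_v\in\mathbb Q^{L_v}$ such that*

1. *$s_v(a)-s_v(b)\ge2$ whenever $a\succ_vb$, and*
2. *$\|s_v-K\,\mathbb E[\xi_vY]|_{L_v}\|\le\rho$.*

*Given $\rho$, the vectors $s_v$, and $K$ independent samples of $Y$, one can find with probability at least $1/2$ a BAM that explains the profile with*
$$K+O\big(\rho+\sqrt{K\ell\lambda}+\ell\lambda\big)$$
*attributes. The running time is polynomial in $\rho$ and the input size.*

*Proof.* Let $Y_1,\dots,Y_K$ be the samples. Let $U$ consist of the vectors of norm at most one with at most $\ell$ nonzero entries, and define
$$\Delta=\sup_{u\in U}\sum_{j=1}^K\big(\mathbb E\langle u,Y\rangle_+-\langle u,Y_j\rangle_+\big)\ge0 .$$
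By (2) and the standard bound on the maximum of $m$ sums of independent signs,
$$\mathbb E\Delta\le2\sqrt\ell\;\mathbb E\Big\|\sum_j\varepsilon_jY_j\Big\|_\infty\le2\sqrt{2K\ell\ln(2m)} .$$
So $\Delta\le12\sqrt{K\ell\lambda}$ with probability at least $3/4$. Assume that this holds.

Fix a voter $v$ and restrict all vectors to $L_v$. The convex set $Z=\{\sum_ja_jY_j:a\in[0,1]^K\}$ has support function $u\mapsto\sum_j\langle u,Y_j\rangle_+$. The distance from $K\mathbb E[\xi_vY]$ to $Z$ is therefore
$$\max_{\|u\|\le1}\Big(K\,\mathbb E[\xi_v\langle u,Y\rangle]-\sum_j\langle u,Y_j\rangle_+\Big)\le\Delta .$$
Project $s_v$ onto $Z$ by convex quadratic programming and round the coefficients with Lemma 3. This gives $z_v\in\{0,1\}^K$ such that $g_v=\sum_jz_v(j)Y_j$ satisfies
$$\|s_v-g_v\|\le\rho+\Delta+\ell/2 .$$

Let $c$ have attribute $j$ if $Y_j(c)=1$, and let $v$ care about it if $z_v(j)=1$. With $n_v=\sum_jz_v(j)$, the resulting score is $(g_v(c)+n_v)/2$. We want to change it to
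$$\tau_v(c)=\lfloor(s_v(c)+n_v)/2\rfloor ,$$
which strictly decreases along $\succ_v$ by condition 1. The required change is an integer vector of norm at most $R=\rho+6\sqrt{K\ell\lambda}+2\ell$.

With probability at least $3/4$, Lemma 5 supplies these changes for all voters at once, using $O(R+\ell\lambda)$ signed attributes. Lemma 2 makes them Boolean. ∎

**Theorem 1.** *A randomized algorithm with expected polynomial running time computes, for every profile, a BAM that explains it with at most*
$$8/\mu+O(\ell\lambda)\le4\,\mathrm{opt}+O(\ell\lambda)$$
*attributes. Its approximation ratio is $O(\log(n+m))$, and $O(\log m)$ on complete profiles.*

*Proof.* By Lemma 1 and (1), $\mu\ge2/m^2$. Semidefinite programming therefore finds, in polynomial time, unit vectors $x_v,y_c$ with margin $\mu'\ge0.99\mu$.

We apply Krivine's rounding (Krivine 1977; see Alon and Naor 2006 for the algorithm). Given two families of unit vectors, it samples signs $X(v),Y(c)$ of mean zero with
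$$\mathbb E[X(v)Y(c)]=\kappa\langle x_v,y_c\rangle,\qquad\kappa=\tfrac2\pi\ln(1+\sqrt2)>0.56 .$$
Set
$$K=\lceil7.2/\mu'\rceil,\qquad\xi_v=\frac{1+X(v)}2,\qquad s_v(c)=\frac{K\kappa}2\langle x_v,y_c\rangle .$$
Then $s_v=K\mathbb E[\xi_vY]$ on $L_v$, and $a\succ_vb$ implies $s_v(a)-s_v(b)\ge2.01$. If we compute $s_v$ and carry out the sampling to sufficiently small inverse-polynomial error, both conditions of Lemma 6 hold with $\rho=1$.

We have $K\le7.3/\mu+1$, and the term $O(\sqrt{K\ell\lambda})$ is at most $K/20+O(\ell\lambda)$. Lemma 6 thus uses at most $8/\mu+O(\ell\lambda)$ attributes. We verify the model and repeat upon failure. The remaining claims follow from $\mathrm{opt}\ge\max(2/\mu,\ell-1)$. ∎

## 4 BAM with Complete Preferences

Proposition 1 uses very short preference orders. We now show that the logarithm in Theorem 1 matters for complete preferences too. Both lower bounds in this section use a counting argument.

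**Lemma 7.** *Draw $n=m$ complete orders independently from a distribution in which each order has probability at most $2^{-\eta}$. Then $\mathrm{opt}>\eta/4$ with probability at least $1-2^{-m\eta/2}$.*

*Proof.* Let $k=\lfloor\eta/4\rfloor$. Smaller models can be padded to $k$ attributes. There are $2^{2mk}$ models with $k$ attributes, and each explains at most one complete profile. Each profile has probability at most $2^{-m\eta}$. ∎

**Limits of the margin.** The additive term in our comparison of $\mathrm{opt}$ with $1/\mu$ has the right order.

**Proposition 2.** *For infinitely many $m$, there is a complete profile with $n=m$, $1/\mu\le2m$, and $\mathrm{opt}=\Omega(m\log m)$.*

*Proof.* Split $m=b^2$ alternatives into $b$ groups of size $b$. All voters order the groups in the same way, and order each group internally uniformly at random. Lemma 7 applies with $\eta=b\log_2(b!)=\Omega(m\log m)$.

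Let $f(c)\le m$ count the alternatives in groups below that of $c$. Let $d_v(c)<b$ count those that $v$ ranks below $c$ within its group, so that $\|d_v\|\le m$. The vectors
$$x_v=(1,d_v/m)/\sqrt2,\qquad y_c=(f(c)/m,e_c)/\sqrt2$$
have norm at most one and inner product $(f(c)+d_v(c))/(2m)$. Hence $\mu\ge1/(2m)$. ∎

**General complexity.** In the LWE problem (Regev 2009) with dimension $d$ and modulus $q=q(d)$, a secret $s\in\mathbb Z_q^d$ is chosen uniformly. A sample is $(a,\langle a,s\rangle+e\bmod q)$, where $a\in\mathbb Z_q^d$ is uniform and $e$ is a centered Gaussian of variance $d$, rounded to the nearest integer.

We call LWE *hard for $q$* if no randomized algorithm running in time $q^{O(1)}$ distinguishes such samples from uniform ones with advantage $q^{-O(1)}$ for all large $d$. We use two customary assumptions.

- *Polynomial LWE:* LWE is hard for $q=d^C$, for every integer $C\ge5$.
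- *Subexponential LWE:* LWE is hard for $q=2^{\lceil d^\delta\rceil}$, for some rational $\delta\in(0,1/2)$.

**Theorem 2.** *Consider randomized polynomial-time approximation algorithms for $\mathrm{opt}$ on complete profiles with $n=m$. Under polynomial LWE, none has constant ratio. Under subexponential LWE, none has ratio $o(\log m/\log\log m)$.*

*Proof.* We encode a vector modulo $q$ as a preference order. Uniform vectors give orders of high entropy. An LWE vector consists of a low-dimensional part, small noise, and the carries from reduction modulo $q$. Lemma 5 lets us represent the carries with few attributes.

Let $q$ be as in either assumption and let $d$ be large. Put $D=d\lceil\log_2q\rceil$. Let $b$ be the largest power of two with $b^2\le q$, and put $p=2b^2$. For large $d$ we have $D^2\le b$.

Partition $[p]$ into its $2b$ residue classes modulo $2b$, each of size $b$. Let $H$ be the $p\times p$ matrix with a $b\times b$ Sylvester–Hadamard block on each class and zeros elsewhere. It is ternary and satisfies $H^{\mathsf T}H=bI$.

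**Alternatives.** There is an *item* for each $i\in[p]$ and a *marker* for each $j\in\{1-b/2,\dots,p+b/2\}$. Thus $m=2p+b=\Theta(q)$.

**Voters and their preferences.** Each of the $m$ voters $v$ is built from a vector $B_v\in\{0,\dots,q-1\}^p$. Define
$$u_v=\frac1q\Big(B_v-\frac{q-1}2\mathbf 1\Big),\qquad T_v=\lfloor Hu_v\rfloor\in[-b/2,b/2]^p .$$
Item $i$ has *position* $i+T_v(i)$, and marker $j$ has position $j$. The voter prefers higher positions. Within one position, the marker comes last and the items are ordered by index. Because of the markers, the order determines $T_v$.

Call the profile *balanced* if, for every voter, every integer interval $J$ contains the positions of at most $4|J|+D$ alternatives. This can be checked in polynomial time.

**Claim 2.1.** *If the $B_v$ are independent and uniform, then with probability $1-o(1)$ the profile is balanced and $\mathrm{opt}>\eta/4$, where $\eta=\frac p2\log_2\frac b{2\pi e}$.*

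*Proof.* Fix a voter and an interval $J$ with $|J|\le b$. The items that can land in $J$ lie among $2b$ consecutive indices. They belong to distinct residue classes, so their values $T_v(i)$ are independent.

The coordinates of $u_v$ are independent, identically distributed, and symmetric. Hence all $T_v(i)$ have the same distribution, and the number $S$ of items in $J$ has mean at most $|J|$. It follows that $\mathbb Ee^S\le e^{(e-1)|J|}$, and so
$$\Pr[S>2|J|+D]\le e^{-D}.$$
A union bound over voters and intervals gives failure probability at most $m^3e^{-D}=o(1)$. Outside this event, cutting a longer interval into pieces of length at most $b$ bounds its number of items by $2|J|+D\lceil|J|/b\rceil\le3|J|+D$. The markers add at most $|J|$, so the profile is balanced.

Now fix $t\in\mathbb Z^p$. All $u$ with $\lfloor Hu\rfloor=t$ lie in a ball of radius $\frac12\sqrt{p/b}$. Around each possible value of $u_v$ in this ball, center an axis-parallel cube of side $1/q$. These cubes have disjoint interiors and lie in a ball of radius $\sqrt{p/b}$. The volume $q^{-p}$ of each cube equals the probability of its center. Therefore $\Pr[T_v=t]$ is at most the volume of the larger ball, which is at most $(2\pi e/b)^{p/2}=2^{-\eta}$. Now apply Lemma 7. ⋄

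**Claim 2.2.** *Suppose that $B_v\equiv As_v+e_v\pmod q$ for all $v$, where $A\in\mathbb Z_q^{p\times d}$, $s_v\in\mathbb Z_q^d$, and $\|e_v\|_\infty\le d$. If the profile is balanced, then $\mathrm{opt}=O(m\log D)$.*

*Proof.* Say that a family $(t_v)_{v\in\mathcal V}$ of integer vectors *costs* at most $k$ if $t_v=Gz_v$ for one ternary matrix $G$ with $k$ columns and ternary vectors $z_v$. Cost is subadditive. By Lemma 2, it suffices to find scores of cost $O(m\log D)$ that induce the given orders. We use the following fact.

(∗) Every family of integer vectors in $[-2D,2D]^h$ with $h\ge D^2$ costs $O(h\log D)$.

To see this, split the coordinates into at most $2h/D^2$ groups of size at most $D^2$. Apply Lemma 5 to each group with $N=1$, $\ell=D^2$, and $R=2D^2$.

*The cost of the positions.* Let $z_v\in\{0,1\}^D$ list the binary digits of $s_v$. Let $A'\in\{0,\dots,q-1\}^{p\times D}$ have the corresponding columns $2^iA_j\bmod q$, where $A_j$ is column $j$ of $A$. Over the integers,
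$$B_v=A'z_v+e_v-qw_v\qquad\text{with }w_v\in\{-1,\dots,D\}^p .$$
Put $F=\lfloor HA'/q\rfloor$ and $f=\lfloor-\frac{q-1}{2q}H\mathbf 1\rfloor$. Since $\|He_v/q\|_\infty\le bd/q\le1$, we obtain
$$T_v=f+Fz_v-Hw_v+r_v$$
for an integer vector $r_v$ with $\|r_v\|_\infty\le D+3\le 2D$. We bound the cost of each part.

- The entries of $f$ and $F$ lie in $[-b,b]$, so each of their columns is a sum of $b$ ternary vectors. Thus $(f+Fz_v)$ costs at most $b(D+1)\le p$.
- The family $(r_v)$ costs $O(p\log D)$ by (∗).
- Split $[p]$ into $b$ runs of $2b$ consecutive indices, and apply (∗) to $(w_v)$ on each run. This gives $w_v=Gz'_v$, where $G$ has $O(p\log D)$ columns, each supported in one run. A run meets each residue class once, so $HG$ is ternary. Hence $(Hw_v)$ costs $O(p\log D)$.

The indices of the items and markers form a vector with entries $O(p)$ that does not depend on the voter. It costs $O(p)$. Altogether, the position vectors cost $O(m\log D)$.

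*Breaking ties.* Fix $v$. List the alternatives from worst to best as $c_1,\dots,c_m$, with positions $\pi_1\le\dots\le\pi_m$, and define
$$\tau_v(c_j)=\max_{i\le j}\,(4\pi_i+j-i).$$
Then $\tau_v(c_{j+1})\ge\tau_v(c_j)+1$, so $\tau_v$ induces $\succ_v$. Balance of the interval $[\pi_i,\pi_j]$ gives $j-i+1\le4(\pi_j-\pi_i+1)+D$. Consequently,
$$0\le\tau_v(c_j)-4\pi_j\le D+3 .$$
By (∗) and subadditivity, $(\tau_v)$ costs $O(m\log D)$. ⋄

**The distinguisher.** We have $\eta=\Omega(m\log q)$, and the constants in both claims are absolute. So there is an absolute constant $c>0$ such that any algorithm with ratio at most $c\log q/\log D$ returns at most $\eta/4$ attributes on the profiles of Claim 2.2.

Suppose that such an algorithm exists and succeeds with probability at least $2/3$. Given the vectors $B_v$, build the profile. Accept if it is unbalanced, or if the algorithm returns a valid BAM with at most $\eta/4$ attributes. By Claim 2.1, uniform vectors are accepted with probability $o(1)$.

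Now take LWE vectors with a common uniform matrix $A$ and independent secrets and errors. All errors are at most $d$ in absolute value, except with probability $2pm\,e^{-d/2}=o(1)$. By Claim 2.2, we accept with probability at least $2/3-o(1)$.

Replace the $m$ LWE vectors by uniform ones, one at a time. Given $A$, both kinds can be sampled. Placing a challenge vector at a random step of this hybrid sequence distinguishes $p$ LWE samples from uniform ones with advantage $\Omega(1/m)$, in time $q^{O(1)}$. So LWE is not hard for $q$.

For $q=d^C$, the quotient $\log q/\log D$ tends to $C$, which can be any large constant. For $q=2^{\lceil d^\delta\rceil}$, it is $\Theta(\log m/\log\log m)$. ∎

## 5 BAM in the Worst Case

Let $k(n,m)$ be the largest value of $\mathrm{opt}$ over profiles with $n$ voters and $m\ge2$ alternatives.

**Theorem 3.**

1. *As $m\to\infty$, we have $k(n,m)\le(\sqrt{2\pi/3}+o(1))\,m^{3/2}$, uniformly in $n$.*
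2. *If $m\to\infty$ and $n/m\to\infty$, then $n$ independent uniform complete orders require $(\sqrt{2\pi/3}-o(1))\,m^{3/2}$ attributes with probability $1-o(1)$.*
3. *For all $n\ge 1$ and $m\ge 2$, we have $k(n,m)=\Theta(m\sqrt{\min(n,m)})$.*

*Proof.* Completing the orders cannot decrease $\mathrm{opt}$, so we consider complete profiles. Let $w_v$ assign the values $\frac{m-1}2,\frac{m-3}2,\dots,-\frac{m-1}2$ to the alternatives in the order $\succ_v$. Its norm is $\sigma=\sqrt{m(m^2-1)/12}$, and
$$2\sqrt{2\pi}\,\sigma\sim\sqrt{2\pi/3}\;m^{3/2}.$$

**Upper bounds.** Fix $\epsilon>0$ and let $F(x)=\Phi(x/\epsilon)$, where $\Phi$ is the standard normal distribution function. Take $Y$ uniform in $\{\pm1\}^{\mathcal C}$. For voter $v$, put $\hat w=w_v/\sigma$, $S=\langle\hat w,Y\rangle$, and $\xi_v=F(S)$.

Write $S_c=S-\hat w(c)Y(c)$. Since $F''$ is bounded, the mean value theorem gives
$$\mathbb E[\xi_vY(c)]=\tfrac12\,\mathbb E\big[F(S_c+\hat w(c))-F(S_c-\hat w(c))\big]=\hat w(c)\,\mathbb EF'(S)+O_\epsilon(\hat w(c)^2).$$
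We have $\|\hat w\|_\infty=O(m^{-1/2})$, so the error terms form a vector of norm $o(1)$. For the same reason, the central limit theorem applies to $S$ and gives
$$\mathbb EF'(S)\to(2\pi(1+\epsilon^2))^{-1/2}.$$
The distribution of $S$ does not depend on $v$. Hence Lemma 6 applies with
$$K=\big\lceil2\sigma\sqrt{2\pi(1+\epsilon^2)}\big\rceil,\qquad s_v=2w_v,\qquad\rho=o(\sigma).$$
As $\ell=m$ and $\lambda=O(\log m)$, it gives $K+o(m^{3/2})$ attributes. Letting $\epsilon\to0$ proves statement 1, and with it the upper bound in statement 3 for $n\ge m$.

For $n\le m$, exchange the roles of voters and alternatives. Each alternative has a vector of Borda scores in $\mathbb Z^{\mathcal V}$ of norm at most $m\sqrt n$. Apply Lemma 5 to the single set $\mathcal V$. It realizes all these scores with $O(m\sqrt n+n\log(16n))=O(m\sqrt n)$ signed attributes, and Lemma 2 makes them Boolean.

**Lower bounds.** Consider a $k$-BAM that explains the profile. Let $h_j\in\{0,1\}^{\mathcal C}$ indicate the alternatives having attribute $j$. Both $w_v$ and $\mathrm{score}_v-w_v$ are nonincreasing along $\succ_v$, and the entries of $w_v$ sum to zero. By Chebyshev's sum inequality, their inner product is nonnegative. Hence
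$$\sigma^2\le\langle w_v,\mathrm{score}_v\rangle\le\sum_{j=1}^k\langle w_v,h_j\rangle_+ .\tag{3}$$

Now let the orders be independent and uniform, and let $w$ be distributed like $w_v$. With $h$ ranging over $\{0,1\}^{\mathcal C}$, define
$$M=\max_h\mathbb E\langle w,h\rangle_+,\qquad\Delta=\max_h\Big(\frac1n\sum_v\langle w_v,h\rangle_+-\mathbb E\langle w,h\rangle_+\Big)\ge0 .$$
Averaging (3) over the voters, and applying (2), gives
$$\mathrm{opt}\ge\frac{\sigma^2}{M+\Delta},\qquad\mathbb E\Delta\le\frac{2\sqrt m}n\,\mathbb E\Big\|\sum_v\varepsilon_vw_v\Big\|\le2\sigma\sqrt{m/n}.\tag{4}$$

If $h$ has $t$ ones, then $\langle w,h\rangle$ is a centered rank-sum statistic with variance
$$\sigma^2\,\frac{t(m-t)}{m(m-1)}\le\frac{\sigma^2m}{4(m-1)}.$$
In particular $M\le\sigma$. By (4), some profile has $\mathrm{opt}\ge\sigma/(1+2\sqrt{m/n})$. This completes statement 3.

For statement 2, consider a maximizer in the definition of $M$ for each $m$. Along any subsequence on which $\min(t,m-t)$ is bounded, the variance is $o(\sigma^2)$, so $M=o(\sigma)$. Along any subsequence on which $t$ and $m-t$ both tend to infinity, the standardized statistic is asymptotically normal (Mann and Whitney 1947). Its second moment is one, so the mean of its positive part tends to $1/\sqrt{2\pi}$. In either case,
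$$M\le(1+o(1))\frac{\sigma}{2\sqrt{2\pi}} .$$
If $n/m\to\infty$, Markov's inequality gives $\Delta=o(\sigma)$ with probability $1-o(1)$. Then (4) yields $\mathrm{opt}\ge(1-o(1))\,2\sqrt{2\pi}\,\sigma$. ∎

Applied to the profile of all $m!$ orders, statement 1 gives a single $\mathsf{has}$-function with about $1.447\,m^{3/2}$ attributes under which every possible voter can be explained.

## 6 Conclusion and Open Questions

One semidefinite program determines the size of a smallest BAM up to a logarithmic factor. It supplies both a lower bound and, after rounding, a model that explains every comparison. Theorem 3 gives the value for unstructured preferences against which such a model can be judged. We made no attempt to optimize the constants in the additive term, and they are large.

Three questions remain. Can the $\log\log m$ gap between Theorems 1 and 2 be closed? Can the cryptographic assumptions in Theorem 2 be replaced by a worst-case assumption about NP? Finally, for incomplete preferences with superpolynomially many voters, can the ratio $O(\log(n+m))$ be improved to $O(\log m)$?

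## A Additional Material for Section 2

### A.1 Proof of Lemma 3

Find a vertex $a'$ of the polytope $\{x:Gx=Ga,\ \lfloor a\rfloor\le x\le\lceil a\rceil\}$. It has at most $b$ fractional coordinates. Round them independently and without bias. Each has variance at most $1/4$, and each column of $G$ has squared norm $b$. Hence $\mathbb E\|Ga'-Gz\|^2\le b^2/4$. The method of conditional expectations finds a rounding that meets this bound. ∎

### A.2 Proof of Lemma 4

Let $g_1,\dots,g_t$ be the columns of $G$. Put $\varphi(x)=\min(|x|,1)$, and note that $\varphi(x)\ge x^2-x^4/4$. For a unit vector $u$, the variable $\langle u,g_j\rangle$ has second moment $1$ and fourth moment at most $3$. So $\mathbb E\varphi(\langle u,g_j\rangle)\ge1/4$.

By (2), the quantity
$$W=\sup_{\|u\|=1}\sum_j\big(\mathbb E\varphi(\langle u,g_j\rangle)-\varphi(\langle u,g_j\rangle)\big)$$
has mean at most $2\sqrt{tb}\le t/16$. Changing one column changes $W$ by at most $1$. By McDiarmid's inequality, $W\le t/8$ with probability at least $1-e^{-t/128}$.

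In that event, $\sum_j|\langle u,g_j\rangle|\ge t/8$ for every unit vector $u$. The left side is the support function of the convex set $G[-1,1]^t$, which therefore contains the ball of radius $t/8$ about the origin. ∎
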